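\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{trace}}
\renewcommand{\H}{\mathrm{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\wh}{\widehat}

\title{The Cost of Repeating Local Measurements\\ in Low-rank Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum state tomography (QST) spends two resources: $K$ measurement settings and $N$ state copies, with $N=KM$ when each setting is repeated $M$ times. We show that for low-rank $n$-qubit states measured in products of single-qubit bases, the two cannot be minimized together. We consider nonadaptive protocols whose guarantee remains valid once the settings are known, either for all states of rank at most $r$ (a uniform guarantee) or for those in an inverse-polynomial neighborhood of any prescribed one (a locally uniform guarantee). At a fixed small error, and for any rank $r\to\infty$, every such protocol satisfies $KN\ge 3^{n-o(n)}$, whatever its bases and estimator. Conversely, when $\log r=o(n)$, a locally uniform guarantee is achieved with $(3/2)^{n+o(n)}$ settings and the optimal $2^{n+o(n)}$ copies. For that guarantee and these ranks, repetition is therefore free on the exponential scale up to $M=(4/3)^n$, and exponentially costly beyond it. The obstruction is statistical: for every $\kappa>0$, a fixed list of $O(2^{\kappa n})$ local bases recovers all states of subexponential rank from $2^{O(n)}$ copies. The lower bound exceeds $2^n$ exponentially already at rank six, but it does not cover pure states. Its proof shows that a few random vectors can statistically imitate an arbitrary perturbation of small Frobenius norm.
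\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates the density matrix $\rho\in\C^{2^n\times 2^n}$ of an $n$-qubit system from measurements on identical copies. States prepared in the laboratory are often of low rank, and the measurements most readily available are local: each qubit is rotated and then read out. A choice of rotations is a \emph{setting}. Changing the setting usually costs more than repeating it, so an experimenter would like to use a short list of $K$ settings and measure each of them $M$ times, consuming $N=KM$ copies.

Qin, Jameson, Gong, Wakin and Zhu \cite{qin} asked how a budget $N$ should be divided between $K$ and $M$. They analyzed Pauli observables, for which only one parity of the $n$ observed bits is kept. Once $K$ is large enough for the restricted isometry property (RIP), their error bound depends on the division only through a bounded factor that favors small $M$. They also observed numerically that keeping all $n$ bits gives better estimates, whose error again grows with $M$, and they left the theory of this case open. It is the case in which most is at stake. A local basis returns $2^n$ probabilities, so far fewer settings can determine the state, and about $2^n$ copies can suffice \cite{grewal} in place of $4^n$ \cite{flammia}. We are led to the following question.

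\smallskip
\begin{tcolorbox}[colback=white,boxrule=.3pt]
\centering {\bf Question}: When all outcomes of local measurements are kept,\\ how often can a setting be repeated before more state copies are needed?
\end{tcolorbox}

\paragraph{Main results}
As in RIP-based analyses, we ask for guarantees that remain valid after the settings have been chosen. A guarantee is \emph{uniform} if one list of settings works for every state of rank at most $r$. It is \emph{locally uniform}, which is weaker, if for each reference state a random list is likely to work for all states of rank at most $r$ in a small neighborhood of it. Section~\ref{sec:prelim} gives the definitions.

\begin{theorem}[informal version of Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:few}]\label{thm:informal}
Consider nonadaptive tomography in local bases with trace-norm error $1/4$, for states of rank at most $r$, where $r\to\infty$ and $\log r=o(n)$.
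\begin{enumerate}
\item[(i)] Every protocol with a uniform guarantee, or a locally uniform guarantee of inverse-polynomial radius, satisfies
\[
KN\ge 3^{n-o(n)},\qquad\text{that is,}\qquad K^2M\ge 3^{n-o(n)}\quad\text{when }N=KM.
\]
\item[(ii)] A locally uniform guarantee of inverse-polynomial radius is achieved with $K=(3/2)^{n+o(n)}$ and $N=2^{n+o(n)}$.
\item[(iii)] For every $\kappa>0$, a uniform guarantee is achieved with $K=O(2^{\kappa n})$ and $N\le C_\kappa^n$.
\end{enumerate}
\end{theorem}

Every protocol needs $2^{n-o(n)}$ copies. Parts (i) and (ii) thus identify, for locally uniform guarantees, the exact exponent at which repetition stops being free: $M=(4/3)^n$. With subexponentially many settings, the number of copies rises to at least $3^{n-o(n)}$. Part (iii) shows that far fewer than $(3/2)^n$ settings still determine the state, so (i) describes a real exchange of one resource for the other.

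The lower bound is the main contribution. It needs $r\ge6$, and it does not apply to guarantees that are only averaged over the random choice of settings. We do not show that $N\approx3^n/K$ is attainable for $K$ exponentially smaller than $(3/2)^n$, nor that the guarantee in (ii) can be made uniform. Our estimators are not designed to be computationally efficient.

\paragraph{Related works}
Compressed sensing recovers rank-$r$ states from $\widetilde O(r2^n)$ Pauli observables \cite{gross,liu}. In that regime the copy complexity is almost independent of the number of settings \cite{flammia,qin}. For Pauli bases, projected least squares uses all $3^n$ settings and $\widetilde O(r^23^n)$ copies at constant error \cite{guta}. Grewal, Gupta, He, Sen and Singhal \cite{grewal} reduced this to $\widetilde O(2^n)$ copies for pure states, with up to $\widetilde O(2^n)$ settings. Part (ii) keeps the copy exponent, uses exponentially fewer settings, and covers mixed states.

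Entangling measurements allow much shorter lists \cite{franca,cok}. In particular, Cho and Kim \cite{ck} obtain $\widetilde O(r)$ settings and $\widetilde O(r^22^n)$ copies at constant error from random Clifford circuits of logarithmic depth, with a guarantee for each fixed state. The reuse of settings has also been studied for shadow estimation \cite{helsen,zhou}. Lower bounds on copies are known for nonadaptive single-copy measurements \cite{lowe} and for Pauli measurements of full-rank states \cite{acharya}. We know of no earlier lower bound in which shortening the list of settings raises the copy exponent while the state remains identifiable.

Our proofs draw on several known ideas. Poisson sampling and moment-matched priors are standard in statistical lower bounds \cite{wuyang}, and operators supported on all qubits are also the hard directions in \cite{acharya}. The new step is a moment-matching argument for low-rank matrices that works in many incompatible bases at once. The upper bound reconstructs the state along a tree of measured prefixes, following \cite{grewal,ck}. It uses optimized dual frames \cite{innocenti,caprotti,melegari} and spectral clipping, as in \cite{cok}.

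\subsection{Notation}
We write $D=2^n$, and $\calS_r$ for the density matrices of rank at most $r$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral, Frobenius and trace norms, and $(\cdot)^\H$ the Hermitian transpose. The orthogonal projector onto a subspace $S$ is $P_S$, and $P_S^\perp=I-P_S$. We write $\mathcal{CN}(0,A)$ for the circular complex Gaussian law with covariance $A$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $\widetilde O$ hides factors polynomial in $n$.

\section{Preliminary}\label{sec:prelim}

\paragraph{Local basis measurements}
Measuring $\rho$ in an orthonormal basis $b$ returns the vector $a\in b$ with probability $a^\H\rho a$. The basis is \emph{local} if it is a tensor product of single-qubit bases. A single-qubit basis corresponds to a pair $\pm s$ of unit vectors in $\mathbb R^3$, with projectors $\Pi_{\pm s}=(I\pm\sum_{i=1}^3s_i\sigma_i)/2$, where the $\sigma_i$ are the Pauli matrices. \emph{Pauli bases} use the three axes of the regular octahedron on each qubit. \emph{Icosahedral bases} use the six axes of a regular icosahedron.

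\begin{definition}[Protocol]
A $(K,N)$-protocol consists of a list $\calB$ of at most $K$ bases, called its menu, an allocation of $M_b\ge0$ copies to each $b\in\calB$ with $\sum_bM_b\le N$, and a rule that maps the outcomes to an estimate $\wh\rho$. The menu and the allocation may be random, but are drawn before any measurement and independently of the state. Given $\calB$, the protocol \emph{recovers} $\rho$ with error $\epsilon$ if
$\mathbb P\big(\|\wh\rho-\rho\|_1\le\epsilon\mid\calB\big)\ge2/3$.
\end{definition}

\begin{definition}[Guarantees]\label{def:guarantee}
A protocol is \emph{uniform} on $\calS_r$ if its menu is deterministic and it recovers every $\rho\in\calS_r$. It is \emph{locally uniform with radius $\tau$} on $\calS_r$ if for every $\omega\in\calS_r$, with probability at least $3/4$ over $\calB$, it recovers every $\rho\in\calS_r$ with $\|\rho-\omega\|_1\le\tau$.
\end{definition}

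A uniform protocol is locally uniform with every radius. Local uniformity asks that an error bar be trustworthy for the settings actually used, not only at one state but also at the low-rank states very close to it.

\paragraph{The measured subspace}
Let $L$ be the span of the projectors $aa^\H$, over all vectors $a$ of all bases in $\calB$. Let $\Pi_L$ be the projection onto $L$ that is orthogonal for the Frobenius inner product. It preserves Hermitian matrices, and
\begin{equation}\label{eq:invisible}
a^\H(X-\Pi_LX)a=0\qquad\text{for every }X\text{ and every }a\in b\in\calB .
\end{equation}

\section{Lower Bound for Local Basis Measurements}

\subsection{A bound for an arbitrary menu}
By \eqref{eq:invisible}, the data cannot distinguish a change $X$ of the state from the change $\Pi_LX$. The latter typically has high rank, so the low-rank assumption appears to exclude it. The next theorem shows that this assumption is of little use until the number of copies is about $\|\Pi_LX\|_F^{-2}$. The bases need not be local.

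\begin{theorem}\label{thm:general}
Let $\calB$ be a fixed menu of $K$ orthonormal bases of $\C^D$. For orthonormal vectors $u,v$, put
\[
\psi_\pm=\tfrac12(u\pm v)(u\pm v)^\H,\qquad X=\tfrac12(uv^\H+vu^\H),\qquad y=\|\Pi_LX\|_F .
\]
Let $j\ge2$ be an integer and $0<\tau\le1/4$. Suppose that a nonadaptive test with menu $\calB$ and at most $N$ copies answers $\pm$ with probability at least $2/3$ on every $\rho\in\calS_{3j}$ with $\|\rho-\psi_\pm\|_1\le\tau$. Then $y>0$, and if $y\le\tau/(3200j^3\sqrt D)$, then
\begin{equation}\label{eq:general}
N\gtrsim\frac{\tau\,D^{-1/j}}{j^5\log(2K)}\cdot\frac1{y^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:general}. We move from $\psi_-$ to $\psi_+$ and cancel the effect on the data by adding a random matrix of small trace and rank $O(j)$. This matrix is built from sums $\sum_ic_ig_ig_i^\H$ with Gaussian vectors $g_i$. The $p$-th cumulant of such a sum is proportional to $\sum_ic_i^p$. We can therefore move its mean, which may have any rank, while holding the cumulants of orders $2,\dots,j-1$ fixed. A further low-rank term raises the shot noise wherever the remaining fluctuations could be seen.

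\subsection{The trade-off between settings and copies}
For a local menu, let $u$ and $v$ be product vectors that are orthogonal on every qubit, so that $\psi_\pm$ are GHZ states. Then $X$ lies in the $3^n$-dimensional span of the Pauli matrices acting nontrivially on all qubits. Each local basis measures only one direction of this space. Hence $y^2\lesssim K/3^n$ for a typical orientation of the qubits. The same count applies to bases that are entangled within blocks of qubits.

\begin{theorem}\label{thm:lower}
Let $j$ be an integer with $2\le j\le r/3$, and let $0<\tau\le1/4$. Every $(K,N)$-protocol with local bases that is locally uniform on $\calS_r$ with radius $\tau$ and error $1/4$ satisfies
\begin{equation}\label{eq:lower}
KN\gtrsim\frac{\tau^2\,2^{-n/j}}{n\,j^6}\;3^n .
\end{equation}
More generally, suppose that all bases are tensor products over one fixed partition of the qubits into blocks of size $\ell$. Then \eqref{eq:lower} holds with $(2^\ell+1)^{n/\ell}$ in place of $3^n$.
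\end{theorem}

The proof is in Appendix~\ref{app:lower}. For a uniform protocol with local bases it gives $KN\gtrsim3^n/n^7$ when $r\ge3n$, and $KN\gtrsim(3/\sqrt2)^n/n\ge2.12^n/n$ when $r\ge6$. If $r\to\infty$, the choice $j=\min(\lfloor r/3\rfloor,n)$ gives Theorem~\ref{thm:informal}(i).

The allocation in Theorem~\ref{thm:lower} may be unequal or random. If it is chosen adaptively within the menu, it can be simulated by $N$ copies in every setting, so \eqref{eq:lower} holds with $K^2N$ on the left. The block version shows how much entanglement is needed to avoid the trade-off. At rank $3n$, a uniform protocol with $\mathrm{poly}(n)$ settings and $\widetilde O(2^n)$ copies requires $(1+2^{-\ell})^{n/\ell}\le\mathrm{poly}(n)$, and hence blocks of $\log_2n-O(\log\log n)$ qubits.

For Pauli menus, counting alone says more. The coherence of a GHZ state aligned with Pauli axes is visible only in a basis that differs from those axes on every qubit, so a uniform guarantee needs $(3/2)^n$ settings for any $N$. Other local bases escape this argument, as Theorem~\ref{thm:few} will show. Theorem~\ref{thm:lower} says that they pay for it in copies.

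\section{Recovery Guarantees with Repeated Settings}

We now show that \eqref{eq:lower} is attained, on the exponential scale, at $N=2^n$. Put
\[
\lambda=3/2\ \text{ for icosahedral bases},\qquad\lambda=1+1/\sqrt2\ \text{ for Pauli bases}.
\]

\begin{theorem}\label{thm:upper}
There are universal constants $c_1,C_1>0$ such that the following holds. Let $1\le r\le D$, $0<\epsilon<1$, $0<\gamma\le1/4$ and $\tau=c_1\epsilon^2/n^7$. Suppose that
\begin{equation}\label{eq:upper}
K\ge C_1\lambda^n\,\frac{r^3n^{15}\,(n+\log(1/\gamma))}{\epsilon^4},\qquad
KM\ge C_12^n\,\frac{r^5n^{16}\log(2/\epsilon)}{\epsilon^4}.
\end{equation}
Then there is a protocol with $K$ random local bases, each measured $M$ times, with the following property. For each $\omega\in\calS_r$, with probability at least $1-\gamma$ over the menu, it recovers with error $\epsilon$ every density matrix $\rho$ with $\|\rho-\omega\|_1\le\tau$. Each basis is the computational basis on an initial segment of the qubits, and is icosahedral (respectively, Pauli) on the others.
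\end{theorem}

The proof is in Appendix~\ref{app:upper}, and we have not optimized the polynomial factors. The estimator learns the support of the state conditioned on each measured prefix, and merges these supports in $O(\log n)$ rounds. Each round uses observables that the menu approximates in spectral norm. The state $\rho$ need not have low rank. Because the dependence on $\gamma$ is logarithmic, one menu of size $\widetilde O(\lambda^nr^3/\epsilon^4)$ serves any prescribed family of $e^{\mathrm{poly}(n)}$ reference states together with their neighborhoods.

\paragraph{The critical number of repetitions}
If every setting is repeated $M$ times, then $KN=N^2/M$. Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

\begin{corollary}
Let $\epsilon=1/4$, let $\tau$ be as in Theorem~\ref{thm:upper}, and let $r\to\infty$ with $\log r=o(n)$. Consider protocols with local bases that are locally uniform on $\calS_r$ with radius $\tau$ and repeat every setting $M=\mu^{n+o(n)}$ times. If $1\le\mu\le4/3$, then $N=2^{n+o(n)}$ is attainable. If $\mu>4/3$, then $N\ge(3\mu)^{n/2-o(n)}$, which is exponentially larger.
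\end{corollary}

For instance, repeating each setting $2^n$ times, once per possible outcome, forces $N\ge6^{n/2-o(n)}$.

\paragraph{Below the threshold}
Tomography remains possible with far fewer than $(3/2)^n$ settings, even with a uniform guarantee.

\begin{theorem}\label{thm:few}
For every $\kappa>0$ there are constants $c_\kappa,C_\kappa>0$ such that, for all $n$, all $r\le2^{c_\kappa n}$ and all $0<\epsilon<1$, some protocol with $K\le C_\kappa2^{\kappa n}$ local bases and $N\le C_\kappa^n/\epsilon^2$ copies is uniform on $\calS_r$ with error $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:few}.

\section{Conclusion}

For nonadaptive local measurements of states of growing rank, guarantees that hold given the settings obey $KN\ge3^{n-o(n)}$. The preference for many settings found in \cite{qin} thus becomes an exponential effect once all outcomes are kept and $M$ exceeds $(4/3)^n$. For subexponential ranks and locally uniform guarantees, this threshold is sharp. It remains open whether $N\approx3^n/K$ is attained below $K=(3/2)^n$, and whether a uniform guarantee is possible at the threshold. It also remains open whether a trade-off persists for pure states, or for guarantees averaged over the settings.

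\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
If $y=0$, then $\psi_+$ and $\psi_-$ produce identical data, so $y>0$. Assume $y\le\tau/(3200j^3\sqrt D)$. For a matrix $H$ and a basis vector $a$, write $H_a=a^\H Ha$.

\emph{Step 1: Poisson sampling.}
Fix a realization $(M_b)$ of the allocation, and put $w_b=8M_b\ln(100K)$. Let $a$ range over the vectors of the bases with $M_b\ge1$, counted separately for each basis, and put $w_a=w_b$ for $a\in b$. Then
\begin{equation}\label{eq:frame}
\sum_aw_a\,aa^\H=\bar wI,\qquad\bar w\le8N\ln(100K).
\end{equation}
Given $R\succeq0$ with $\tr R\ge1$, draw independent Poisson counts $Z_a$ with means $\mu_a(R)=w_aR_a$. The total count in basis $b$ is below $M_b$ with probability at most $e^{-w_b/8}\le1/(100K)$. If no total is too small, subsample $M_b$ outcomes from each basis and run the test. These outcomes are independent samples from the state $R/\tr R$.

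Let $\varphi(Z)\in[0,1]$ be the probability of the answer $+$, set to zero if some total is too small. Let $F(\mu)$ be the expectation of $\varphi(Z)$ when the means are $\mu$. Then $F(\mu(R))$ is within $1/100$ of the probability that the test, with this allocation, answers $+$ on $R/\tr R$. The function $F$ is smooth. Each of its partial derivatives is bounded for $\mu\ge0$, because $\partial_aF=\E[\varphi(Z+e_a)-\varphi(Z)]$. This justifies the differentiations and integrations by parts below.

\emph{Step 2: A path of low-rank priors.}
Write $Y=\Pi_LX=Y_+-Y_-$, where $Y_\pm\succeq0$ are the positive and negative parts. Define
\[
A_\pm=32Y_\pm,\qquad W=\frac12\Big(\frac{Y^2}{y^2}+\frac ID\Big),\qquad\beta=\frac{\tau}{100(j+1)} .
\]
Then $\tr W=1$. The arithmetic--geometric mean inequality, applied to the eigenvalues of $Y$, gives $Y_++Y_-\preceq y\sqrt D\,W$. Hence, for $A\in\{A_+,A_-\}$,
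\begin{equation}\label{eq:dominate}
A\preceq32y\sqrt D\,W,\qquad A^2\preceq2048\,y^2\,W .
\end{equation}
Take independent vectors $z_1,\dots,z_{j+1}\sim\mathcal{CN}(0,W)$ and $g_1^\pm,\dots,g_{j-1}^\pm\sim\mathcal{CN}(0,A_\pm)$. Let $c_1(s),\dots,c_{j-1}(s)$ be the functions of Lemma~\ref{lem:path} with $k=j-1$; they take values in $(0,j^2]$. Put $B=\beta\sum_iz_iz_i^\H$ and, for $|\theta|\le1$,
\[
R_\theta=\tfrac12(uu^\H+vv^\H)+\theta X+B+\sum_{\pm}\sum_{i=1}^{j-1}c_i(\mp\theta/32)\,g_i^\pm(g_i^\pm)^\H .
\]
The first two terms form a density matrix, which equals $\psi_\pm$ at $\theta=\pm1$. So $R_\theta\succeq B$, and $R_{\pm1}$ has rank at most $1+(j+1)+2(j-1)=3j$. The excess trace $\xi=\tr R_{\pm1}-1\ge0$ satisfies
\[
\E\xi\le\beta(j+1)+32j^3y\sqrt D\le\tau/50 .
\]
Since $\|R_{\pm1}/\tr R_{\pm1}-\psi_\pm\|_1\le2\xi$, the normalized state is covered by the hypothesis on the test with probability at least $24/25$.

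Put $\Phi(\theta)=\E F(\mu(R_\theta))$. The law of $R_\theta$ does not depend on the allocation. On average over the allocation, therefore,
\[
\Phi(1)-\Phi(-1)\ge\tfrac23\cdot\tfrac{24}{25}-\big(\tfrac13+\tfrac1{25}\big)-\tfrac2{100}>\tfrac18 .
\]
Fix an allocation for which $\Phi(1)-\Phi(-1)>1/8$.

\emph{Step 3: Cancellation.}
Let $\nabla=\sum_aw_a\,aa^\H\partial_a$. In the expressions below, all derivatives act on $F$ alone and are evaluated at $\mu(R_\theta)$. For example,
\[
g^\H\nabla A\nabla g\,F=\sum_{a,a'}w_aw_{a'}(g^\H a)(a^\H Aa')(a'^\H g)\,\partial_a\partial_{a'}F .
\]
Consider one term $c\,gg^\H$ of $R_\theta$, with $g\sim\mathcal{CN}(0,A)$. The derivative of $\Phi$ with respect to its coefficient $c$ is $\E[g^\H\nabla g\,F]$. Gaussian integration by parts reads $\E[g_ph]=\sum_qA_{pq}\E[\partial h/\partial\bar g_q]$ for the coordinates $g_p$ of $g$. For a fixed matrix $H$ and any partial derivative $G$ of $F$, it yields
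\[
\E[g^\H Hg\;G]=\tr(AH)\,\E G+c\,\E[g^\H HA\nabla g\;G].
\]
Applying this identity $j-1$ times gives
\begin{equation}\label{eq:stein}
\E[g^\H\nabla g\,F]=\sum_{p=1}^{j-1}c^{p-1}\,\E\big[\tr((A\nabla)^p)F\big]+c^{j-1}\Delta_g,\qquad
\Delta_g=\E\big[g^\H\nabla(A\nabla)^{j-1}g\,F\big].
\end{equation}
The expectations in the sum are the same for all vectors $g$ with covariance $A$. By Lemma~\ref{lem:path}, $\sum_ic_i'c_i^{p-1}$ equals $1$ for $p=1$ and $0$ for $2\le p\le j-1$. The chain rule now gives
\[
\Phi'(\theta)=\E\big[\tr((X-Y_++Y_-)\nabla)F\big]+\sum_\pm\Big(\mp\frac1{32}\Big)\sum_{i=1}^{j-1}c_i'\,c_i^{j-1}\Delta_{g_i^\pm},
\]
with $c_i$ and $c_i'$ evaluated at $\mp\theta/32$. The first term vanishes by \eqref{eq:invisible}. Using $|c_i'|\le4$, $c_i\le j^2$ and $j-1\le j^2/4$, we obtain
\begin{equation}\label{eq:deriv}
|\Phi'(\theta)|\le\frac{j^{2j}}{16}\max_g|\Delta_g| .
\end{equation}

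\emph{Step 4: The remainder.}
We have $\mu_a(R_\theta)\ge w_aB_a>0$ almost surely. Jensen's inequality and Lemma~\ref{lem:poisson} give
\[
|\Delta_g|^2\le j!\;\E\sum_{a_1,\dots,a_j}|g^\H a_1|^2\,|a_j^\H g|^2\prod_{l=1}^{j-1}|a_l^\H Aa_{l+1}|^2\prod_{l=1}^j\frac{w_{a_l}}{B_{a_l}} .
\]
The variable $B_a/(\beta W_a)$ has the Gamma distribution of shape $j+1$, whose moment of order $-j$ is $1/j!$. By H\"older's inequality, $\E\prod_lB_{a_l}^{-1}\le(j!)^{-1}\prod_l(\beta W_{a_l})^{-1}$. Moreover, $g$ is independent of $B$, and $\E|g^\H a_1|^2|a_j^\H g|^2\le2A_{a_1}A_{a_j}$. Thus
\[
|\Delta_g|^2\le2\beta^{-j}\sum_{a_1,\dots,a_j}A_{a_1}A_{a_j}\prod_{l=1}^{j-1}|a_l^\H Aa_{l+1}|^2\prod_{l=1}^j\frac{w_{a_l}}{W_{a_l}} .
\]
First bound $A_{a_j}/W_{a_j}\le32y\sqrt D$ by \eqref{eq:dominate}. Then sum over $a_j,a_{j-1},\dots,a_2$ in this order. At each step, \eqref{eq:frame} and \eqref{eq:dominate} give
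\[
\frac1{W_a}\sum_{a'}w_{a'}|a^\H Aa'|^2=\frac{\bar w\,(A^2)_a}{W_a}\le2048\,\bar wy^2 .
\]
The last sum is $\sum_{a_1}w_{a_1}A_{a_1}=\bar w\tr A\le32\bar wy\sqrt D$. Multiplying these bounds,
\[
|\Delta_g|^2\le D\,(2048\,\bar wy^2/\beta)^j .
\]
Together with \eqref{eq:deriv}, this shows that
\[
\tfrac18<\Phi(1)-\Phi(-1)\le\tfrac18\sqrt D\,(2048\,j^4\bar wy^2/\beta)^{j/2}.
\]
Hence $\bar w>\beta D^{-1/j}/(2048j^4y^2)$, and \eqref{eq:general} follows from \eqref{eq:frame}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $q=2^\ell$ and $\Theta=(q+1)^{n/\ell}\le3^n$. Local bases are the case $\ell=1$.

First, $N\gtrsim D/n$. Indeed, by a volume argument there are $e^{\Omega(D)}$ pure states at pairwise trace-norm distance more than $1/2$. The protocol identifies each of them with probability at least $\frac34\cdot\frac23=\frac12$. Each copy reveals at most $n$ bits, so Fano's inequality gives the claim. Let $c_0=1/(3\cdot3200^2)$. If $K>c_0\tau^2\Theta/(j^6D)$, then $KN\gtrsim\tau^2\Theta/(nj^6)$ and we are done. We may thus assume that $K\le c_0\tau^2\Theta/(j^6D)$, which implies $\log(2K)\lesssim n$.

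In each block $i$, choose a Haar-random orthonormal pair $u_i,v_i$, independently of the other blocks and of the menu. Put $u=\bigotimes u_i$ and $v=\bigotimes v_i$. Let $\mathcal T$ be the tensor product of the spaces of traceless $q\times q$ matrices, so that $uv^\H\in\mathcal T$. Unitary conjugation acts irreducibly on each factor. By Schur's lemma,
\[
\E|\langle H,uv^\H\rangle|^2=\|H\|_F^2\,(q^2-1)^{-n/\ell}\qquad\text{for all }H\in\mathcal T .
\]
The operators diagonal in one basis of the menu split into a subspace of $\mathcal T$ of dimension $(q-1)^{n/\ell}$ and a subspace orthogonal to $\mathcal T$. So $\Pi_L$ acts on $\mathcal T$ as the projection onto a subspace of dimension at most $K(q-1)^{n/\ell}$. Since $\Pi_L$ commutes with the Hermitian transpose,
\[
\E y^2\le\E\|\Pi_L(uv^\H)\|_F^2\le K/\Theta .
\]
The event $y^2>3K/\Theta$ has probability at most $1/3$. The protocol fails to recover the neighborhood of $\psi_+$ with probability at most $1/4$, and likewise for $\psi_-$. Fix a menu and vectors $u,v$ for which none of these three events occurs.

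Since $\|\psi_+-\psi_-\|_1=2$, reporting which of $\psi_\pm$ is closer to $\wh\rho$ is a test as in Theorem~\ref{thm:general}. Our assumption on $K$ gives $y\le\tau/(3200j^3\sqrt D)$. Therefore $N\gtrsim\tau2^{-n/j}\Theta/(j^5nK)$, which implies the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In the next two lemmas, bases are drawn uniformly from the icosahedral (respectively, Pauli) bases on $m$ qubits.

\begin{lemma}\label{lem:variance}
For every Hermitian $O$ on $m$ qubits there are Hermitian matrices $G_b$, diagonal in the basis $b$, with $\E_bG_b=O$ and $\E_bG_b^2\preceq\lambda^m\|O\|_F^2I$.
\end{lemma}

\begin{proof}
The quantity $\E_b\tr(\rho G_b^2)$ is convex in $(G_b)$ and linear in the density matrix $\rho$, and its maximum over $\rho$ is coercive in $(G_b)$. By the minimax theorem, it suffices to find, for each fixed $\rho$, a family with mean $O$ and $\E_b\tr(\rho G_b^2)\le\lambda^m\|O\|_F^2$. We use induction on $m$, the case $m=0$ being trivial.

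Write $O=I\otimes O_0+\sum_i\sigma_i\otimes O_i$ and $h^2=\sum_{i=1}^3\|O_i\|_F^2$, so that $\|O\|_F^2=2(\|O_0\|_F^2+h^2)$. Let $\nu$ be the Bloch vector of the first qubit of $\rho$, and put $O_\nu=\sum_i\nu_iO_i$. Then $\|O_\nu\|_F\le h$. Let $s$ be a uniform vertex of the octahedron or icosahedron. Averages over these vertices agree with spherical averages for polynomials of degree at most $3$ and $5$, respectively \cite{dgs}.

For Pauli bases, put $O(s)=O_0+3\sum_is_iO_i$. Then
\[
\E_s(1+\nu\cdot s)\|O(s)\|_F^2=\|O_0\|_F^2+3h^2+2\langle O_0,O_\nu\rangle\le(2+\sqrt2)(\|O_0\|_F^2+h^2)=\lambda\|O\|_F^2 .
\]
For icosahedral bases, write $\nu=|\nu|e$ with $e$ a unit vector, and put
\[
O(s)=O_0+3\sum_is_iO_i-\chi(s)\,O_\nu,\qquad\chi(s)=3(e\cdot s)^2-1 .
\]
We have $\E\chi=0$, $\E\chi^2=4/5$ and $\E[(\nu\cdot s)\chi(s)s]=4\nu/15$, and odd polynomials have mean zero. Hence
\begin{align*}
\E_s(1+\nu\cdot s)\|O(s)\|_F^2&=\|O_0\|_F^2+3h^2+2\langle O_0,O_\nu\rangle-\tfrac45\|O_\nu\|_F^2\\
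&\le\tfrac94\|O_0\|_F^2+3h^2\le\lambda\|O\|_F^2 .
\end{align*}
In both cases $\E_sO(s)=O_0$ and $\E_ss_iO(s)=O_i$, so that $2\E_s\Pi_s\otimes O(s)=O$.

The outcome $s$ on the first qubit has probability $(1+\nu\cdot s)/2$. Apply the induction hypothesis to $O(s)$ and the corresponding conditional state, obtaining matrices $G^s_{b'}$. For the basis with axis $\pm s$ on the first qubit and $b'$ on the others, take $\Pi_s\otimes G^s_{b'}+\Pi_{-s}\otimes G^{-s}_{b'}$. This family has mean $O$. Its second moment in $\rho$ is at most $\lambda^{m-1}\E_s(1+\nu\cdot s)\|O(s)\|_F^2\le\lambda^m\|O\|_F^2$.
\end{proof}

Fix $0<\delta<1$ and put $V=\lambda^m$. A list $b_1,\dots,b_{K_0}$ of bases \emph{resolves} $O$ if there are Hermitian matrices $G_k$, diagonal in $b_k$, such that
\begin{equation}\label{eq:resolve}
\Big\|\frac1{K_0}\sum_kG_k-O\Big\|\le\delta,\qquad\frac1{K_0}\sum_kG_k^2\preceq2VI,\qquad\|G_k\|\le\frac{2V}\delta .
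\end{equation}

\begin{lemma}\label{lem:resolve}
A fixed Hermitian $O$ with $\|O\|_F\le1$ is resolved by $K_0$ independent random bases with probability at least $1-3\cdot2^m\exp(-K_0\delta^2/(14V))$.
\end{lemma}

\begin{proof}
Take $G_b$ from Lemma~\ref{lem:variance} and replace its eigenvalues of modulus above $2V/\delta$ by zero. The change lies between $\pm\delta G_b^2/(2V)$, so the mean moves by at most $\delta/2$ in spectral norm. The second moment remains at most $VI$. By the matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp}, the sample mean deviates from its expectation by more than $\delta/2$ with probability at most $2\cdot2^m\exp(-3K_0\delta^2/(40V))$. By the matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp}, the second condition in \eqref{eq:resolve} fails with probability at most $2^m\exp(-K_0\delta^2/(12V))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
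\emph{Step 1: The menu.}
Let $m_0=0$ and $m_l=\min(n,\lfloor5m_{l-1}/4\rfloor+1)$, and let $J$ be the first index with $m_J=n$. Then $J\le n$ and $J\le2+\log_{5/4}n$, so $4^J\le16n^7$. The increment $t_l=m_l-m_{l-1}$ is at most $(m_l+4)/5$. Since $2^{1/5}\lambda<2$,
\begin{equation}\label{eq:slack}
2^{t_l}\lambda^{m_l}\le2\cdot2^{m_l}.
\end{equation}
Put $\delta=c_1\epsilon^2/(n^7r^{3/2})$ and $K_0=\lfloor K/J\rfloor$. For each level $l=1,\dots,J$, take $K_0$ bases that are computational on the first $n-m_l$ qubits and independent and uniform on the last $m_l$. Any remaining settings are ignored. Each level uses $N_0=K_0M$ copies.

A node at level $l$ is a string $x\in\{0,1\}^{n-m_l}$. Write $\rho_x=(\langle x|\otimes I)\rho(|x\rangle\otimes I)$ and $p_x=\tr\rho_x$, and define $\omega_x$ likewise. Call a subspace $S\subseteq\C^{2^{m_l}}$ of dimension at most $r$ \emph{admissible} if the bases of level $l$ resolve $P_S/\sqrt r$ and all members of some orthonormal basis of the Hermitian operators supported on $S$. Fix these operators, and their matrices $G_k$, for every admissible $S$. Admissibility depends only on the menu.

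There are at most $2^n$ nodes at the levels $l\ge1$, and each involves at most $r^2+1$ operators. By Lemma~\ref{lem:resolve} and the first condition in \eqref{eq:upper}, the range of every $\omega_x$ is admissible with probability at least $1-\gamma$. Fix such a menu, and fix any $\rho$ with $\|\rho-\omega\|_1\le\tau$. All expectations below are over the measurement outcomes.

\emph{Step 2: Candidate subspaces.}
We construct subspaces $\wh S_x$ level by level, starting from $\wh S_x=\C$ at level $0$. Define the missed mass $\eta_x=\tr(\omega_xP_{\wh S_x}^\perp)$, which is zero at level $0$. At a node $x$ of level $l\ge1$, put
\[
E=\bigoplus_{x'\in\{0,1\}^{t_l}}|x'\rangle\otimes\wh S_{xx'},\qquad\bar\eta_x=\tr(\omega_xP_E^\perp)=\sum_{x'}\eta_{xx'} .
\]
Then $\dim E\le r2^{t_l}$. Let $\zeta^2=\delta2^{-n}$. Consider the $2^{m_l}\times r$ matrices with columns in $E$ and Frobenius norm at most $1$, and partition them into at most $(5/\zeta)^{2r^22^{t_l}}$ cells of diameter at most $\zeta$. For each cell, consider the matrices $U$ with $\|U\|_F\le1$ and admissible range for which $P_EU$ lies in the cell. If there are any, select one whose value of $\|P_E^\perp U\|_F^2$ is within $\zeta^2$ of the infimum. The ranges of the selected matrices are the \emph{candidates}. They depend only on the menu and on the outcomes at lower levels.

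Write $\omega_x=UU^\H$ with $r$ columns. Let $U'$ be the matrix selected for the cell of $P_EU$, and $S'$ its range. Then
\begin{equation}\label{eq:candidate}
\tr(\omega_xP_{S'}^\perp)\le\|U-U'\|_F^2\le\zeta^2+2\bar\eta_x+2(\bar\eta_x+\zeta^2)=4\bar\eta_x+3\zeta^2 .
\end{equation}

\emph{Step 3: Selection.}
Let $O$ be one of the operators attached to a candidate. Give a shot in the $k$-th basis the score $a^\H G_ka$ if its outcome is $|x\rangle\otimes a$, and the score zero if its prefix is not $x$. Let $T_x(O)$ be the average score over the $N_0$ shots of the level. Choose as $\wh S_x$ a candidate $S$ that maximizes $T_x(P_S/\sqrt r)$.

Condition on the lower levels. By \eqref{eq:resolve}, the mean of $T_x(O)$ is within $\delta p_x$ of $\tr(\rho_xO)$. The scores are independent and bounded by $2V/\delta$, and their average second moment is at most $2Vp_x$, where $V=\lambda^{m_l}$. The number of operators is at most $e^H$, where $1\le H\lesssim r^22^{t_l}n\log(2/\epsilon)$. Let $d_x$ be the largest deviation of any $T_x(O)$ from its mean. Bernstein's inequality and a union bound give
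\[
\E d_x\lesssim\sqrt{Vp_xH/N_0}+VH/(\delta N_0).
\]
We have $\sum_x\sqrt{p_x}\le2^{(n-m_l)/2}$. By \eqref{eq:slack}, $2^{n-m_l}VH\lesssim2^nr^2n\log(2/\epsilon)$. For $C_1$ large enough, the second condition in \eqref{eq:upper} therefore ensures that $\sum_x\E d_x\le\delta$ at every level.

For every candidate $S$, the estimate $\sqrt r\,T_x(P_S/\sqrt r)$ is within $\|\rho_x-\omega_x\|_1+\sqrt r(\delta p_x+d_x)$ of $\tr(\omega_xP_S)$. Comparing $\wh S_x$ with $S'$ in \eqref{eq:candidate} yields
\[
\eta_x\le4\bar\eta_x+3\zeta^2+2\|\rho_x-\omega_x\|_1+2\sqrt r(\delta p_x+d_x).
\]
Let $\Lambda_l$ be the sum of $\E\eta_x$ over level $l$. Since $\sum_x\|\rho_x-\omega_x\|_1\le\tau$, we get
\[
\Lambda_l\le4\Lambda_{l-1}+2\tau+7\sqrt r\,\delta,\qquad\text{and hence}\qquad\Lambda_J\le\frac{4^J}3(2\tau+7\sqrt r\,\delta)\le48c_1\epsilon^2 .
\]

\emph{Step 4: The estimate.}
At the root, omit the index $x$. Let $P$ project onto $\wh S$, and let $(O_i)$ be the orthonormal basis of operators attached to $\wh S$. Put $\widetilde\rho=\sum_iT(O_i)O_i$. It is supported on $\wh S$ and has at most $r^2$ coefficients, so $\|\widetilde\rho-P\rho P\|_1\le r^{3/2}(\delta+d)$. Also $\|\omega-P\omega P\|_1\le2\sqrt\eta$. Therefore
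\[
\E\|\widetilde\rho-\rho\|_1\le2r^{3/2}\delta+2\tau+2\sqrt{\Lambda_J}\le\epsilon/6
\]
for $c_1$ small enough. Let $\wh\rho$ be a density matrix nearest to $\widetilde\rho$ in trace norm. This at most doubles the error, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}

We use the squashed entanglement $E_{\rm sq}$ of bipartite states, through the following facts. On a pure state it is at most the logarithm of the Schmidt rank. It does not increase when subsystems are discarded, and $E_{\rm sq}(A_1A_2{:}B_1B_2)\ge E_{\rm sq}(A_1{:}B_1)+E_{\rm sq}(A_2{:}B_2)$ \cite{cw}. In fixed dimensions, it is bounded below by a positive constant on the states at any fixed positive distance from the separable states \cite{bcy}.

\begin{proof}
\emph{Step 1: One block.}
Choose $\ell$ with $(2\ell+2)^{1/\ell}\le2^{\kappa/2}$. For each $t\in\{0,\dots,\ell\}$, measure qubit $k\in\{1,\dots,\ell\}$ in the basis proportional to the vectors $(1,z)$, where $z$ ranges over the two roots of $z^2-(t+k)z-1$. The roots are real with product $-1$, so these vectors are orthogonal. This defines $\ell+1$ local bases on a block of $\ell$ qubits. Put $Q=\sum_a(a\otimes a)(a\otimes a)^\H$, summing over all their vectors.

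We claim that $Q(u\otimes v)\ne0$ whenever $u,v\ne0$. Regard $u$ and $v$ as multilinear polynomials in $z_1,\dots,z_\ell$. If the claim fails, then $uv$ vanishes on the product set of roots for each $t\in\{0,\dots,\ell\}$. Reduce $uv$ modulo the relations $z_k^2=(t+k)z_k+1$, treating $t$ as an indeterminate. The result is multilinear, and its coefficients are polynomials in $t$ of degree at most $\ell$. They vanish at $\ell+1$ values, so they are zero. The discriminants $(t+k)^2+4$ are squarefree and pairwise coprime. The relations therefore define a field extension of $\C(t)$ of degree $2^\ell$, with the multilinear monomials as a basis. So $u=0$ or $v=0$, which proves the claim.

By compactness, there is $\alpha>0$ with $\tr(Q\Gamma)\ge2\alpha$ for all separable states $\Gamma$. Hence there is $e_0>0$ such that $\tr(Q\Gamma)\le\alpha$ implies $E_{\rm sq}(\Gamma)\ge e_0$. Both constants depend only on $\ell$.

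\emph{Step 2: Many blocks.}
Divide the qubits into blocks of size $\ell$, leaving fewer than $\ell$ over. Let $X\ne0$ have rank at most $2r$. Its normalized vectorization is a bipartite pure state of Schmidt rank at most $2r$. Let $\Gamma_i$ be the marginal of this state on the row and column copies of block $i$. Then $\sum_iE_{\rm sq}(\Gamma_i)\le\log_2(2r)$.

If there are more than $m^*=\log_2(2r)/e_0$ blocks, some block therefore has $\tr(Q\Gamma_i)>\alpha$. For some basis vector $a$ of that block, the matrix $X'=(a^\H\otimes I)X(a\otimes I)$ then satisfies
\[
\|X'\|_F^2\ge\frac{\alpha}{(\ell+1)2^\ell}\,\|X\|_F^2 .
\]
It again has rank at most $2r$. Repeat this until at most $m^*$ blocks remain. The resulting matrix acts on $s\le\ell(m^*+1)$ qubits. Expanding it in Pauli matrices shows that one of its diagonal entries, in some Pauli basis, has modulus at least $2^{-3s/2}$ times its Frobenius norm.

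Let the menu consist of all products that use Pauli bases on the leftover qubits and on at most $m^*$ blocks, and bases from Step 1 on the other blocks. Its size is at most $(2\ell+2)^{n/\ell}3^{\ell(m^*+1)}$. This is $O(2^{\kappa n})$ when $r\le2^{c_\kappa n}$ and $c_\kappa$ is small enough. We have shown that, for a constant $C$ depending only on $\kappa$,
\[
\max_{a\in b\in\calB}|a^\H Xa|\ge C^{-n}\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le2r .
\]

\emph{Step 3: Estimation.}
Measure each basis $M$ times. Choose $\wh\rho\in\calS_r$ to minimize the largest difference between its outcome probabilities and the observed frequencies. By Hoeffding's inequality, with probability at least $2/3$,
\[
\|\wh\rho-\rho\|_1\le\sqrt{2r}\,\|\wh\rho-\rho\|_F\le2\sqrt{2r}\,C^n\sqrt{\ln(6KD)/(2M)} .
\]
So $M=2^{O(n)}/\epsilon^2$ suffices, with an implied constant depending only on $\kappa$.
\end{proof}

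\section{Auxiliary Materials}

\begin{lemma}\label{lem:poisson}
Let $F(\mu)=\E\varphi(Z)$, where $|\varphi|\le1$ and the finitely many $Z_a$ are independent Poisson variables with means $\mu_a>0$. For every complex array $T$,
\[
\Big|\sum_{a_1,\dots,a_j}T_{a_1\cdots a_j}\,\partial_{a_1}\cdots\partial_{a_j}F\Big|^2\le j!\sum_{a_1,\dots,a_j}\frac{|T_{a_1\cdots a_j}|^2}{\mu_{a_1}\cdots\mu_{a_j}} .
\]
\end{lemma}

\begin{proof}
The likelihood ratio $\mathcal L_h=\prod_a(1+h_a/\mu_a)^{Z_a}e^{-h_a}$ satisfies
\[
F(\mu+h)=\E[\varphi\,\mathcal L_h],\qquad\E[\mathcal L_h\mathcal L_{h'}]=\exp\Big(\sum_ah_ah'_a/\mu_a\Big).
\]
By the first identity, the sum to be bounded equals $\E[\varphi G]$, where $G=\sum T_{a_1\cdots a_j}\partial_{h_{a_1}}\cdots\partial_{h_{a_j}}\mathcal L_h|_{h=0}$. Differentiating the second identity gives
\[
\E|G|^2=\sum_\pi\sum_{a_1,\dots,a_j}\frac{T_{a_1\cdots a_j}\overline{T_{a_{\pi(1)}\cdots a_{\pi(j)}}}}{\mu_{a_1}\cdots\mu_{a_j}},
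\]
where $\pi$ ranges over the $j!$ permutations. Apply the Cauchy--Schwarz inequality to each term, and use $|\E[\varphi G]|^2\le\E|G|^2$.
\end{proof}

\begin{lemma}\label{lem:path}
For every $k\ge1$ there are continuously differentiable functions $c_1,\dots,c_k$ on $[-1/32,1/32]$ such that $|c_i-i^2|\le1/8$, $|c_i'|\le4$, and
\[
\sum_{i=1}^kc_i'=1,\qquad\sum_{i=1}^kc_i'\,c_i^{p-1}=0\quad(2\le p\le k).
\]
\end{lemma}

\begin{proof}
Solve the differential equation
\[
c_i'=\prod_{l\ne i}\frac{c_l}{c_l-c_i},\qquad c_i(0)=i^2 .
\]
The right side is the $i$-th Lagrange basis polynomial for the nodes $c_1,\dots,c_k$, evaluated at $0$. Interpolating the monomials of degree less than $k$ gives the stated identities.

At the initial point, the product has modulus $2(k!)^2/((k-i)!\,(k+i)!)\le2$. Throughout the box $|c_l-l^2|\le1/8$, its numerator exceeds the initial value by a factor of at most $e^{\pi^2/48}<5/4$. The modulus of its denominator is at least the initial value times
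\[
1-\frac14\sum_{l\ne i}\frac1{|l^2-i^2|}\ge1-\frac12\sum_{d\ge1}\frac1{d(d+2)}=\frac58 .
\]
So $|c_i'|<4$ in the box, and the solution stays in the box for $|s|\le1/32$.
\end{proof}

\end{document}
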